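# Circulant Approximation and a Bandwidth Threshold for the Structured Total Least Squares Problem with Block Toeplitz Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the explicit solution of the structured total least squares (STLS) problem with block circulant matrices predicts the optimal value of the corresponding block Toeplitz problem. The matrix has $N$ block rows and $m\times n$ blocks, $m>n$, and is generated by a fixed trigonometric polynomial of full column rank. The right-hand side is stationary Gaussian with a continuous positive definite spectral density. The perturbation has bandwidth $L$, where $L\to\infty$ and $L/N\to\beta$. For $\beta=0$, the Toeplitz value per block converges to an explicit integral, which is strictly larger than the limit for unrestricted block circulant perturbations. The Toeplitz value is of order $N$ exactly when $\beta<1/(2n)$. For $\beta>1/(2n)$ it is bounded by a constant for every right-hand side, while the circulant value remains of order $N$. In the limit of small right-hand sides, the ratio of the two values is $\max(1-2n\beta,0)$.

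**Key words.** structured total least squares, block Toeplitz matrices, block circulant matrices, Szegő-type limit, orthogonal polynomials

**AMS subject classifications.** 65F20, 15B05, 42C05

## 1. Introduction

When both sides of an overdetermined system $Ax\approx b$ are uncertain, the total least squares (TLS) method looks for the nearest consistent system [7, 17]. The structured TLS (STLS) problem requires in addition that the correction $\Delta A$ have the structure of $A$. For Toeplitz matrices this nonconvex problem is usually treated by local methods [10, 11, 14]. Semidefinite relaxation certifies a global solution when the relaxation is exact, which is guaranteed for nearly consistent data [6].

Block circulant (BC) matrices are an exception. Beck and Ben-Tal [1] showed that the discrete Fourier transform (DFT) splits the BC problem into small TLS problems; see [2] for regularized versions. In applications a BC matrix often stands in for a block Toeplitz one. For eigenvalue distributions and least squares residuals, this substitution is asymptotically harmless [8]. In this paper we ask whether the same is true for STLS.

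Let $G(\theta)=\sum_kG_ke^{\mathrm ik\theta}$ be a trigonometric polynomial. *All trigonometric polynomials below have real coefficients.* Let $T_N(G)=(G_{k-l})_{k,l=0}^{N-1}$, and let $C_N(G)$ be the BC matrix whose $(k,l)$ block is the sum of the $G_j$ with $j\equiv k-l \pmod N$. For an $m\times n$ polynomial $F$, $m>n$, and $\deg F\le L\le N-1$, define

$$t_{N,L}(b)=\inf\big\{\|T_N(E)\|^2+\|\Delta b\|^2:\ T_N(F-E)x=b-\Delta b,\ \deg E\le L\big\}.\tag{1}$$

Define $c_{N,L}(b)$ in the same way with $C_N$ in place of $T_N$. Then $c_N=c_{N,N-1}$ is the value found in [1], and $t_{N,N-1}$ is the value of the usual block Toeplitz problem. In multichannel deconvolution, $F$ is the nominal channel from $n$ inputs to $m$ outputs, and $L$ is the largest lag at which it may be corrected.

Unless stated otherwise, we make the following assumptions.

- **(A)** $F$ is fixed, and $F(\theta)$ has rank $n$ for all $\theta$.
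- **(B)** $b=(b_0,\dots,b_{N-1})$ is a segment of a centered stationary Gaussian sequence in $\mathbb R^m$. Its spectral density $S$ is continuous and positive definite, and $b$ has covariance $T_N(S)$.
- **(C)** $L\to\infty$ and $L/N\to\beta\in[0,1]$.

Under these assumptions we prove that the following hold almost surely.

1. If $\beta=0$, then $t_{N,L}/N$ and $c_{N,L}/N$ converge to the same explicit integral. The limit of $c_N/N$ is positive and strictly smaller (Theorems 4.1 and 4.3).
2. If $\beta<1/(2n)$, then $t_{N,L}$ is of order $N$. If $\beta\ge1/(2n)$, it is $o(N)$. If $\beta>1/(2n)$, it is bounded uniformly in $b$ (Theorems 5.3 and 6.1).
3. If $b$ is scaled by $\varepsilon$, and $\varepsilon\to0$ after $N\to\infty$, then $t_{N,L}/c_{N,L}$ tends to $(1-2n\beta)_+$ (Theorem 6.2).
4. Feasible points of (1) with bounded cost have $\|x\|\ge cN$, although $\|b\|$ is of order $\sqrt N$ (Theorem 6.3).

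The threshold $2nL=N$ does not depend on $m$. It arises because a Toeplitz perturbation of squared norm $O(N/L)$ can absorb about $nL$ block rows of $b$ at each end. A circulant matrix has no ends.

We know of no earlier limit formula or bandwidth threshold for (1). The closest work is as follows. The distance from a large Toeplitz band matrix to the singular ones is studied in [3], without a right-hand side. Our limit for $\beta=0$ has the form of the error in Brillinger's frequency domain principal components [5, Chap. 9]; see [9] for related asymptotics of global TLS identification. Our lower bounds use two devices from blind channel identification, overlapping windows [12] and cross relations [18]. They also use the reduction to multiple right-hand sides that solves the elementary BC case in [1].

Section 2 recalls the TLS and BC solutions, and section 3 collects four lemmas. Section 4 treats circulant and narrowly banded perturbations. Sections 5 and 6 give upper and lower bounds for wide bands, and section 7 gives an example.

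Norms without a subscript are Euclidean or Frobenius. Integrals over $\theta\in[-\pi,\pi]$ use $d\theta/2\pi$, and $\|G\|_p=(\int\|G(\theta)\|^p)^{1/p}$. We identify a finitely supported sequence $u$ with $\sum u_kz^k$, $z=e^{\mathrm i\theta}$. Products are then convolutions, and $\|u\|_2=\|u\|$. Positive constants $c,C$ may change from line to line but never depend on $N$ or $L$.

## 2. Review of the TLS and BC solutions

For a Hermitian $m\times m$ matrix $H$, let $\tau(H)$ be the sum of its $m-n$ smallest eigenvalues. Equivalently,

$$\tau(H)=\min\{\operatorname{Tr}PH:\ P\text{ an orthogonal projector of rank }m-n\}.$$

The TLS problem with matrix $F_0\in\mathbb C^{m\times n}$ and right-hand sides $B$ has infimum $\tau(F_0F_0^*+BB^*)$ [7, 17]. For a single right-hand side $f$, this is $\sigma_{n+1}^2(F_0,f)$, which is at most $\sigma_n^2(F_0)$.

Put $\theta_j=2\pi j/N$ and $U_j=N^{-1/2}(e^{-\mathrm ik\theta_j}I)_{k=0}^{N-1}$, a block column. The DFT block diagonalizes $C_N(G)$, with blocks $G(\theta_j)$. In this normalization the result of [1, section 4] is

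$$c_N(b)=\sum_{j=0}^{N-1}\sigma_{n+1}^2\big(F(\theta_j),f_j\big),\qquad f_j=U_j^*b.\tag{2}$$

As a formula for the infimum, (2) needs no genericity condition. The corrections are real when conjugate choices are made at $j$ and $N-j$.

Let $\Pi(\theta)$ be the orthogonal projector onto $\operatorname{Range}(F(\theta))^\perp$, and let $f_\theta$ be a circular complex Gaussian vector with covariance $S(\theta)$. Our limits are expressed through

$$J(a)=\int\tau(FF^*+aS),\qquad J_{\rm BC}=\int\mathbb E\,\sigma_{n+1}^2(F(\theta),f_\theta),\qquad J_{\rm LS}=\int\operatorname{Tr}\Pi S.$$

The function $J$ is strictly increasing on $a\ge0$, with $J(0)=0$ and $J(a)\le aJ_{\rm LS}$.

## 3. Toeplitz matrices, stationary sequences, and the DFT

**Lemma 3.1.** *For a continuous $m\times m$ symbol $H$, we have $U_j^*T_N(H)U_l=\delta_{jl}H(\theta_j)+o(1)$, uniformly in $j$ and $l$.*

*Proof.* If $H$ is a polynomial, then $T_N(H)U_l-U_lH(\theta_l)$ has $O(1)$ nonzero entries, each of size $O(N^{-1/2})$. The general case follows by uniform approximation. ∎

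**Lemma 3.2.** *Let $v$ be $t_{N,L}(b)$ or $c_{N,L}(b)$. Then $(v-\mathbb Ev)/N\to0$ almost surely.*

*Proof.* The function $\sqrt v$ is 1-Lipschitz in $b$, and $T_N(S)$ is bounded in operator norm. Gaussian concentration [4, Theorem 5.6] gives

$$\Pr(|\sqrt v-\mathbb E\sqrt v|>u)\le2e^{-cu^2}.$$

Since $\mathbb Ev\le\mathbb E\|b\|^2=O(N)$, the Borel–Cantelli lemma applies. ∎

It therefore suffices to prove the limit theorems for expectations.

**Lemma 3.3.** *For $a\ge0$ and $\delta>0$, there are trigonometric polynomials $G$, of size $m\times n$, and $W$, of size $n\times m$, such that*

$$\|F-G\|_2^2+a\|(I-GW)S^{1/2}\|_2^2\le J(a)+\delta.$$

*Proof.* Fix $\theta$, and let $P$ attain $\tau(FF^*+aS)$. The matrix $(I-P)F$ is a limit of matrices $G$ with range exactly $\ker P$. With $W=G^\dagger$, the integrand at $\theta$ tends to $\tau(FF^*+aS)$.

By continuity and compactness, step functions $G,W$ on $[0,\pi]$ come within $\delta/2$ of this value everywhere. Extend them to $[-\pi,0]$ by conjugation. Their Fejér means have real coefficients and converge boundedly almost everywhere. ∎

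The next lemma is a standard type of multiplier estimate for band-limited functions; cf. [15]. We need it for $p\le1$ and include a proof.

**Lemma 3.4.** *Let $\chi$ be smooth with compact support in $(0,1)$, and put $(Du)_k=\chi(k/N)u_k$. For $0<p\le1$ and every sequence $u$ supported in $[-N,2N]$, we have $\|Du\|_p\le C\|u\|_p$.*

*Proof.* Let $\kappa=\sum_k\chi(k/N)z^k$. Summation by parts gives $|\kappa(\theta)|\le C_aN(1+N|\theta|)^{-a}$ for every $a$. Hence $\|\kappa\|_p^p\le CN^{p-1}$.

Put $\varphi_j=\varphi+2\pi j/(3N)$. For every $\varphi$, expanding both sides gives

$$(Du)(\theta)=\frac1{3N}\sum_{j=0}^{3N-1}\kappa(\theta-\varphi_j)u(\varphi_j).$$

Use $\|\sum u_j\|^p\le\sum\|u_j\|^p$ and integrate over $\theta$ and $\varphi$. The result is $\|Du\|_p^p\le(3N)^{1-p}\|\kappa\|_p^p\|u\|_p^p$. ∎

## 4. STLS with circulant and narrowly banded perturbations

### 4.1. The BC value

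**Theorem 4.1.** *Under (A) and (B), $c_N/N\to J_{\rm BC}$ almost surely, and $0<J_{\rm BC}<J(1)$.*

*Proof.* By Lemma 3.1, $\mathbb Ef_jf_j^*=S(\theta_j)+o(1)$. For $j\ne0,N/2$ we also have $\mathbb Ef_jf_j^T=o(1)$. Both estimates are uniform in $j$. The summands in (2) are bounded Lipschitz functions of $f_j$, so $\mathbb Ec_N/N\to J_{\rm BC}$.

Positivity holds because $(F(\theta),f_\theta)$ has rank $n+1$ almost surely. Finally, let $P$ attain $\tau(FF^*+S)$. Then

$$\sigma_{n+1}^2(F,f_\theta)\le\operatorname{Tr}P(FF^*+f_\theta f_\theta^*).$$

The right side has mean $\tau(FF^*+S)$. It is unbounded and the left side is bounded, so the inequality is strict with positive probability. ∎

### 4.2. The lower bound algorithm

Away from the boundary, all windows of $M$ consecutive block rows involve the same matrix. Treating the windows of $b$ as multiple right-hand sides gives a computable bound.

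**Algorithm LB.**

**Input:** $F,b,L$, and $M>2L$ such that $K=N-2L-M+1\ge1$.

**Output:** a number $\mathrm{LB}$.

1. Form the windows $b^{(a)}=(b_a,\dots,b_{a+M-1})$, $L\le a<L+K$, and the matrix
$$\widehat\Sigma=T_M(FF^*)+\frac1K\sum_ab^{(a)}b^{(a)T}.$$
2. Using the DFT of length $M$, compute $\widehat\Sigma_j=U_j^*\widehat\Sigma U_j$ for $0\le j<M$.
3. Return
$$\mathrm{LB}=\frac KM\Big(\sum_j\tau(\widehat\Sigma_j)-\sqrt{2mL}\,\|\widehat\Sigma\|\Big).$$

**Lemma 4.2.** *For every $F$ of degree at most $L$ and every $b$, $\mathrm{LB}\le\min(t_{N,L},c_{N,L})$.*

*Proof.* Take a feasible point of either problem, and put $G=F-E$. Let $H(G)$ have blocks $G_{k-l}$, where $0\le k<M$ and $-L\le l<M+L$. Every window of $b-\Delta b$ lies in the range of $H(G)$.

Let $P$ project onto the orthogonal complement of this range. Then $PH(F)=PH(E)$ and $Pb^{(a)}=P\Delta b^{(a)}$. Since $H(F)H(F)^T=T_M(FF^*)$,

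$$\operatorname{Tr}P\widehat\Sigma\le M\|E\|_2^2+\frac MK\|\Delta b\|^2\le\frac MK\big(\|\Delta A\|^2+\|\Delta b\|^2\big).$$

The last step holds because at least $K$ block rows of $\Delta A$ contain the whole band.

The range of $H(G)$ lies in the sum of $\operatorname{Range}C_M(G)$ and the space of vectors supported on the first and last $L$ block rows. Hence $P\succeq P_0-P_1$, where $P_0$ projects onto $\operatorname{Range}(C_M(G))^\perp$ and $P_1$ is an orthogonal projector of rank at most $2mL$.

The DFT splits $P_0$ into projectors of rank at least $m-n$. Thus $\operatorname{Tr}P_0\widehat\Sigma\ge\sum_j\tau(\widehat\Sigma_j)$. Also $\operatorname{Tr}P_1\widehat\Sigma\le\sqrt{2mL}\|\widehat\Sigma\|$. ∎

**Theorem 4.3.** *Assume (A)–(C) with $\beta=0$. Almost surely,*

$$\lim\frac{t_{N,L}}N=\lim\frac{c_{N,L}}N=J(1).$$

*Proof.* Take $M=\lceil\sqrt{NL}\rceil$, so that $L=o(M)$, $M=o(N)$, and $K/N\to1$. Put $\Sigma=FF^*+S$. Then $\mathbb E\widehat\Sigma=T_M(\Sigma)$. By the formula for Gaussian fourth moments, each entry of $\widehat\Sigma$ has variance at most $2\|S\|_2^2/K$. Therefore

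$$\mathbb E\|\widehat\Sigma-T_M(\Sigma)\|^2=O(M^2/K)=o(M).$$

Since $\tau$ is Lipschitz, Lemma 3.1 gives $M^{-1}\mathbb E\sum_j\tau(\widehat\Sigma_j)\to J(1)$. Moreover, $\sqrt L\,\mathbb E\|\widehat\Sigma\|=O(\sqrt{LM})=o(M)$. Hence $\mathbb E\,\mathrm{LB}/N\to J(1)$, which proves the lower bounds.

For the upper bounds, take $G,W$ from Lemma 3.3 with $a=1$. Use $E=F-G$, with $x=T_N(W)b$ or $x=C_N(W)b$. Outside $O(1)$ block rows, the residual is the stationary sequence obtained by filtering $b$ with $I-GW$. The remaining rows have bounded second moments. The expected cost is therefore at most $N(J(1)+\delta)+O(1)$. ∎

*Remark.* The polynomials $G,W$ depend on $F,S,\delta$ but not on $N$. When $S$ is known, a fixed finite filter thus gives a point whose expected cost per block is asymptotically within $\delta$ of the global optimum.

## 5. STLS with widely banded Toeplitz perturbations

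If $A$ has a null vector $x$, an arbitrarily small perturbation $\eta\,\Delta A$ acting on $x/\eta$ produces the finite vector $\Delta A\,x$. This is the mechanism of nongeneric TLS [17]. We construct a cheap null vector for which the Toeplitz perturbations $\Delta A$ produce a large space.

### 5.1. A scalar construction

Fix $q\ge0$. Index the rows and columns by

$$\Omega=\{-h,\dots,N-1-h\},\qquad h=\lfloor(N-1)/2\rfloor,$$

and write $[u]$ for the restriction of a sequence to $\Omega$. Thus $T_N(G)x=[Gx]$. Put

$$r=q+2,\qquad s=h+r,\qquad\ell=L-q-r,$$

and assume $4r\le L\le N-1$. Then $\ell\ge L/2\ge r$.

Even trigonometric polynomials are polynomials of the same degree in $\lambda=2-2\cos\theta$. Let $w\ge0$ be a nonzero such polynomial. Let $y_1$ be the orthogonal polynomial of degree $s$ for the weight $w$, normalized so that $z^s$ has coefficient 1. Its zeros in the variable $\lambda$ satisfy $0<\lambda_1<\dots<\lambda_s<4$ [16]. Define

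$$d=\prod_{j=1}^r(\lambda-\lambda_j),\qquad x_1=y_1/d,\qquad g=wd.$$

The sequence $x_1$ is supported on $|j|\le h$. By orthogonality,

$$gx_1=wy_1,\qquad(wy_1)_j=0\ \text{ for }|j|<s,\qquad(wy_1)_{\pm s}=\tfrac12\int wy_1^2>0.\tag{3}$$

Finally, put

$$y_{i+1}=[(z^\ell+z^{-\ell})y_i],\qquad\mathcal W=\operatorname{span}\{[z^jy_i]:|j|\le\ell,\ 1\le i\le n\}\subset\mathbb R^\Omega.$$

**Lemma 5.1.** *The weight can be chosen so that*

$$\deg g\le\ell,\qquad\|1-g\|_2^2\le C/L,\qquad\operatorname{codim}\mathcal W\le\big(2(s-n\ell)-1\big)_+,$$

*where $C$ depends only on $q$.*

*Proof.* *Step 1: making $g$ close to 1.* Let $\nu=\lfloor L/(2r)\rfloor\ge2$, and put

$$\Phi=\Big(\frac{\sin(\nu\theta/2)}{\nu\sin(\theta/2)}\Big)^2,\qquad\rho=\frac{1-\Phi}\lambda,\qquad w_0=\rho^r.$$

Then $\rho$ is a trigonometric polynomial of degree $\nu-2$, because

$$1-\Phi=\frac2\nu\sum_{j=1}^{\nu-1}\Big(1-\frac j\nu\Big)(1-\cos j\theta).$$

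With $u=\nu|\theta|$, these formulas give

$$0\le\Phi\le\frac C{1+u^2},\qquad0\le\rho\le\frac{C\nu^2}{1+u^2},\tag{4}$$

and also $\Phi\ge1/2$ and $\rho\ge c\nu^2$ for $u\le1$.

Take $w=w_0$. The numbers $\lambda_j$ are the eigenvalues of multiplication by $\lambda$, compressed in $L^2(w_0)$ to the polynomials of degree less than $s$. We apply the Courant–Fischer theorem to the $r$-dimensional space of functions

$$f=\Phi^r\,\psi(\nu^2\lambda),\qquad\deg\psi<r.$$

These have degree at most $r\nu-1<s$. Normalize the coefficient vector of $\psi$ to have length 1. Then $|f|\le C/(1+u^2)$, and (4) gives

$$\int\lambda f^2w_0\le C\nu^{2r-3}.$$

Restricting to $u\le1$ and substituting $v=\nu\sqrt\lambda$ gives

$$\int f^2w_0\ge c\nu^{2r-1}\int_0^{1/2}\psi(v^2)^2\,dv\ge c\nu^{2r-1}.$$

Hence $\lambda_r\le C/\nu^2$. Since

$$g=\prod_{j=1}^r(1-\Phi-\lambda_j\rho),$$

(4) yields $|1-g|\le C/(1+u^2)$, and so $\|1-g\|_2^2\le C/\nu$. Also $\deg g\le r(\nu-1)\le\ell$.

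*Step 2: the dimension for a constant weight.* If $w=1$, then $y_1=z^s+z^{-s}$. Put $a_i=s-(i-1)\ell$. As long as $a_i>0$, induction shows that $y_i-z^{a_i}-z^{-a_i}$ is supported on $|j|\ge a_i+2\ell$.

Let $\mathcal U_i$ be the space of vectors on $\Omega$ supported on $|j|\ge a_i$. Then $\mathcal U_1=0$. If $a_i>0$ and $1\le j\le\ell$, we have

$$[z^{\pm j}y_i]\equiv[z^{\mp(a_i-j)}]\pmod{\mathcal U_i}.$$

Thus $\mathcal U_i\subset\mathcal W$ implies $\mathcal U_{i+1}\subset\mathcal W$ for $i\le n$. This implication is trivial when $a_i\le0$. It follows that $\mathcal U_{n+1}\subset\mathcal W$, which is the required bound on the codimension.

*Step 3: combining the two.* Take $w=w_0+\mu$ with $\mu\ge0$. The coefficients of $y_1$ are rational functions of $\mu$, and $y_1\to z^s+z^{-s}$ as $\mu\to\infty$. The generators of $\mathcal W$ depend linearly on $y_1$. A minor of the generators that is nonzero in the limit is therefore nonzero for all but finitely many $\mu$.

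So the bound of Step 2 holds for arbitrarily small $\mu$. Since $g$ depends continuously on $\mu$, the bounds of Step 1 hold for such $\mu$ as well. ∎

### 5.2. Absorbing the ends of the right-hand side

Let

$$\mathcal C_{N,L}=\{(T_N(G),T_N(G)x):\deg G\le L,\ x\in\mathbb R^{nN}\}.$$

Then $t_{N,L}(b)$ is the squared distance from $(T_N(F),b)$ to the closure of $\mathcal C_{N,L}$. The following result is deterministic and needs no rank assumption.

**Theorem 5.2.** *For every $m\times n$ trigonometric polynomial $G$ there is a constant $C_G$ with the following property. Whenever $C_G\le L\le N-1$, there exist a polynomial $\widetilde G$ of degree at most $L$, an orthogonal projector $Q$ on $\mathbb R^N$, and a coordinate projector $P$ on $\mathbb R^N$ such that:*

1. $\|G-\widetilde G\|_2^2\le C_G/L$.
2. *Both $P$ and $Q$ have rank at most $(N-2nL+C_G)_+$, and $\|Q-P\|^2\le C_GN/L$.*
3. *For all $x_0$ and all $\xi\in\ker(Q\otimes I_m)$, the pair $(T_N(\widetilde G),T_N(\widetilde G)x_0+\xi)$ lies in the closure of $\mathcal C_{N,L}$.*

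*Proof.* Apply Lemma 5.1 with $q=\deg G$. Denote the columns of $G$ by $\gamma_1,\dots,\gamma_n$, and put

$$\widetilde G=(g\gamma_1,\gamma_2,\dots,\gamma_n).$$

Part 1 follows at once. Let $Q$ project onto $\mathcal W^\perp$, and let $P$ project onto the coordinates $|j|<h-n\ell$.

*Proof of 2.* The rank bounds follow from Lemma 5.1, which also gives $\operatorname{Tr}Q\le\operatorname{Tr}P+2r$.

By (3), $gy_1=dwy_1$ vanishes on $|j|<h$. Suppose that $gy$ vanishes on $|j|<a\le h$ and that $|k|\le\ell$. Since $\deg g\le\ell$, the sequence $g[z^ky]$ then vanishes on $|j|<a-\ell$. By induction, $g\xi$ vanishes on $|j|<h-n\ell$ for every $\xi\in\mathcal W$.

Thus $P(I-Q)=PT_N(1-g)(I-Q)$, and

$$\|Q-P\|^2=\operatorname{Tr}Q-\operatorname{Tr}P+2\|P(I-Q)\|^2\le2r+2N\|1-g\|_2^2.$$

*Proof of 3.* Put $x_i=y_i$ for $i\ge2$, and let

$$\mathcal V_i=\{[ex_i]:e\text{ scalar},\ \deg e\le L\}.$$

Since $y_1=dx_1$, we have $\mathcal W\subset\mathcal V_1+\dots+\mathcal V_n$.

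The space $\mathcal V_1$ contains all vectors on $\Omega$ supported on $|j|\ge h-q$. Indeed, it contains $[z^kgx_1]$ for $|k|\le r+q$. By (3), the positive shifts form a triangular system with nonzero diagonal at the left end of $\Omega$, and the negative shifts do so at the right end.

For $i\ge2$, the vector $[\gamma_ix_i]$ differs from $[\gamma_i(z^\ell+z^{-\ell})y_{i-1}]$ only on $|j|\ge h-q$. The latter vector lies in $\mathcal V_{i-1}\otimes\mathbb R^m$, because $q+\ell+r=L$. Hence there are $m\times1$ polynomials $e_{ij}$ of degree at most $L$ such that

$$[\gamma_ix_i]=\sum_{j<i}[e_{ij}x_j],\qquad i\ge2.$$

For $i=1$, (3) gives $[g\gamma_1x_1]=0$, since $s-1-q=h+1$.

For $\epsilon>0$, let $x^\epsilon$ have the $n$ channels $x_1,\epsilon x_2,\dots,\epsilon^{n-1}x_n$. Obtain $G^\epsilon$ from $\widetilde G$ by subtracting $\sum_{i>j}\epsilon^{i-j}e_{ij}$ from column $j$, for each $j$. The preceding identities give $T_N(G^\epsilon)x^\epsilon=0$.

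Every $\xi\in\mathcal W\otimes\mathbb R^m$ equals $T_N(E)x^\epsilon$ for some $E$ of degree at most $L$. Therefore

$$T_N(G^\epsilon+\eta E)(x_0+\eta^{-1}x^\epsilon)=T_N(G^\epsilon)x_0+\xi+\eta T_N(E)x_0.$$

Let $\eta\to0$ and then $\epsilon\to0$. ∎

**Theorem 5.3.**

1. *For any trigonometric polynomial $F$, if $C_F\le L\le N-1$ and $2nL\ge N+C_F$, then $t_{N,L}(b)\le2nC_F$ for every $b$.*
2. *Under (A)–(C), almost surely $\limsup t_{N,L}/N\le J\big((1-2n\beta)_+\big)$.*

*Proof.* For part 1, apply Theorem 5.2 to $F$. Here $Q=0$, so

$$t_{N,L}(b)\le\|T_N(F-\widetilde F)\|^2\le C_FN/L\le2nC_F.$$

For part 2, put $a=(1-2n\beta)_+$ and take $G,W$ from Lemma 3.3. Apply Theorem 5.2 to $G$, with $x_0=T_N(W)b$. This gives

$$t_{N,L}\le\|T_N(F-\widetilde G)\|^2+\|(Q\otimes I)(b-T_N(\widetilde G)x_0)\|^2.$$

The first term is at most $N\|F-G\|_2^2+o(N)$.

The covariances of $x_0$ and of $u=b-T_N(G)x_0$ are bounded in operator norm. In the second term, replacing $\widetilde G$ by $G$ and then $Q$ by $P$ therefore changes the vector by $O(N/L)=o(N)$ in mean square. Outside $O(1)$ block rows, $u$ is the stationary sequence obtained by filtering $b$ with $I-GW$. Thus

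$$\mathbb E\|(P\otimes I)u\|^2\le(aN+o(N))\|(I-GW)S^{1/2}\|_2^2+O(1).$$

Lemma 3.3 completes the proof. ∎

*Remark.* Since $J$ is strictly increasing, the formula of Theorem 4.3 fails for the Toeplitz problem whenever $\beta>0$.

## 6. Sharpness of the threshold

For $G_0\in\mathbb C^{m\times n}$, let $R(G_0)$ be the matrix of the linear map that sends $u$ to the list of maximal minors of $(G_0,u)$. Its entries are real homogeneous polynomials of degree $n$ in the entries of $G_0$, and $R(G_0)G_0=0$. By the Cauchy–Binet formula,

$$R(F)^*R(F)=\det(F^*F)\,\Pi.\tag{5}$$

If $\deg G\le L$, then $R(G)$ is a filter of degree at most $nL$ that annihilates $G$. When $2nL<N$, this filter fits inside the observation window.

**Theorem 6.1.** *Assume (A)–(C) with $\beta<1/(2n)$. Almost surely, $\liminf t_{N,L}/N>0$.*

**Theorem 6.2.** *Assume (A)–(C). For each $\varepsilon>0$, the lower and upper limits of $t_{N,L}(\varepsilon b)/(\varepsilon^2N)$ are almost surely constant. As $\varepsilon\to0$, both tend to $(1-2n\beta)_+J_{\rm LS}$. The corresponding limits for $c_{N,L}(\varepsilon b)$ both tend to $J_{\rm LS}$.*

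Scaling $b$ by $\varepsilon$ is the same as giving $\|\Delta b\|^2$ the weight $\varepsilon^2$. Theorem 6.2 thus concerns the limit in which scaled TLS ordinarily reduces to least squares [13].

*Proof of Theorems 6.1 and 6.2.* Suppose first that $\beta<1/(2n)$.

*Step 1: an annihilator.* Choose a smooth function $\chi$ with compact support in $(n\beta,1-n\beta)$, and let $D$ be as in Lemma 3.4. Choose an even scalar trigonometric polynomial $\psi$. Constants may depend on $\chi$ and $\psi$.

Take a feasible point of (1) with $\|\Delta b\|\le\|b\|$. Put

$$G=F-E,\qquad b'=b-\Delta b,\qquad\Gamma=\psi R(F)^*R(F),\qquad\Gamma'=\psi R(F)^*R(G).$$

All finite vectors are extended by zero. The sequence $b'-Gx$ vanishes on $[0,N-1]$. Also $\Gamma'G=0$ and $\deg\Gamma'\le nL+C$. Hence $D(\Gamma'b')=0$ for large $N$, and

$$v:=D(\Gamma b')=D\big((\Gamma-\Gamma')b'\big).$$

*Step 2: estimating $v$.* Pointwise in $\theta$,

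$$\|\Gamma-\Gamma'\|\le C\|E\|(1+\|E\|)^{n-1}.$$

Let $p=2/(n+1)$. If $\|E\|_2\le1$, Hölder's inequality and Lemma 3.4 give

$$\|v\|_p\le C\|E\|_2\|b\|.$$

We always have $\|v\|_p\le\|v\|_2\le C\|b\|$, so this estimate also holds when $\|E\|_2>1$. Hölder interpolation between the exponents $p$ and 2 yields

$$\|v\|_{4/3}\le C\|E\|_2^{1/(2n)}\|b\|.\tag{6}$$

*Step 3: a test vector.* Let $y=\Gamma(Db)$, which is supported in $[0,N-1]$ for large $N$. Since $\Gamma$ is Hermitian, $\langle y,b'\rangle=\langle b,v\rangle$. Put $Z=2\langle y,b\rangle-\|y\|^2$. By (6) and $\|b\|\le\|b\|_4$,

$$\|\Delta b\|^2\ge2\langle y,\Delta b\rangle-\|y\|^2=Z-2\langle b,v\rangle\ge Z-C\|E\|_2^{1/(2n)}\|b\|_4^2.\tag{7}$$

We have $\|y-D(\Gamma b)\|\le C\|b\|/N$. Stationarity therefore gives

$$\frac{\mathbb EZ}N\to2\int_0^1\chi\cdot\int\operatorname{Tr}\Gamma S-\int_0^1\chi^2\cdot\int\operatorname{Tr}\Gamma S\Gamma.$$

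Let $\psi$ approximate $1/\det(F^*F)$ uniformly, and let $\chi$ approximate the indicator of $(n\beta,1-n\beta)$ in $L^2$. By (5), this limit can be made at least $(1-2n\beta)J_{\rm LS}-\delta$ for any given $\delta>0$.

*Step 4: the Toeplitz limits.* The value $t=t_{N,L}(\varepsilon b)$ is the infimum of $\|T_N(E)\|^2+\varepsilon^2\|\Delta b\|^2$ over the feasible points for $b$. Since $t\le\varepsilon^2\|b\|^2$, we may restrict to points with $\|\Delta b\|\le\|b\|$. For large $N$ we have $L\le N/2$, so $\|E\|_2^2\le2\|T_N(E)\|^2/N$. Passing to the infimum in (7) gives

$$t/\varepsilon^2\ge Z-C(t/N)^{1/(4n)}\|b\|_4^2.$$

For each $\theta$, the vector $b(\theta)$ is Gaussian with second moment $O(N)$. Hence $\mathbb E\|b\|_4^4=O(N^2)$. The Cauchy–Schwarz and Jensen inequalities now give

$$\frac{\mathbb Et}{\varepsilon^2N}\ge(1-2n\beta)J_{\rm LS}-\delta-o(1)-C_\delta\Big(\frac{\mathbb Et}N\Big)^{1/(4n)},\tag{8}$$

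with $C_\delta$ independent of $\varepsilon$.

For $\varepsilon=1$ and small $\delta$, (8) excludes any subsequence along which $\mathbb Et/N\to0$. This proves Theorem 6.1.

Since $\mathbb Et/N\le C\varepsilon^2$, (8) also gives the Toeplitz lower bound in Theorem 6.2. That bound is trivial when $\beta\ge1/(2n)$. The matching upper bound follows for every $\beta$ from Theorem 5.3 and $J(\varepsilon^2a)\le\varepsilon^2aJ_{\rm LS}$.

*Step 5: the circulant limits.* We have

$$c_N(\varepsilon b)\le c_{N,L}(\varepsilon b)\le\varepsilon^2\sum_j\|\Pi(\theta_j)f_j\|^2.$$

By Lemma 3.1, the right side has mean $\varepsilon^2N(J_{\rm LS}+o(1))$.

The product of the squared singular values of $(F,\varepsilon f)$ is $\varepsilon^2\det(F^*F)\|\Pi f\|^2$. Its first $n$ singular values tend to those of $F$, so $\varepsilon^{-2}\sigma_{n+1}^2(F,\varepsilon f)\to\|\Pi f\|^2$. Theorem 4.1 and Fatou's lemma give the matching lower bound. ∎

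The small optimal value above the threshold can only be approached by very large solutions.

**Theorem 6.3.** *Assume (A) and (B). There is $c>0$ such that, almost surely for all large $N$, every feasible point of (1), for any $L$, satisfies*

$$V\,(N+\|x\|^2)\ge cN^2,\qquad\text{where }V=\|T_N(E)\|^2+\|\Delta b\|^2.$$

*Proof.* Take $\Gamma=R(F)^*R(F)$ and a nonzero smooth $\chi$ supported in $(1/3,2/3)$. Put $v=D(\Gamma b)$.

The rows of the system that enter $v$ involve only the coefficients $E_k$ with $|k|\le3N/4$. Their sum $E^\circ=\sum_{|k|\le3N/4}E_kz^k$ satisfies $\|E^\circ\|_2^2\le4V/N$. Since $\Gamma F=0$,

$$v=D\big(\Gamma(\Delta b-E^\circ x)\big).$$

Lemma 3.4 with $p=1$ gives

$$\|v\|_1\le C\sqrt V\,\big(1+\|x\|/\sqrt N\big).$$

On the other hand, $\mathbb E\|v\|_2^2\ge cN$ and $\mathbb E\|v\|_4^4\le CN^2$. Hölder's inequality gives $\mathbb E\|v\|_1\ge c\sqrt N$. The function $\|v\|_1$ is Lipschitz in $b$ with a constant independent of $N$. As in Lemma 3.2, $\|v\|_1\ge c\sqrt N$ almost surely for all large $N$. Comparing the two bounds proves the theorem. ∎

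## 7. An illustration

Let $m=2$, $n=1$, $F=(1,0)^T$, and $S=\sigma^2I$. The Toeplitz and circulant data matrices coincide in this case, so any difference between the two problems comes from the admissible perturbations. We have $J(a)=a\sigma^2$ and $J_{\rm LS}=\sigma^2$. The theorems give the following almost sure behavior under (C).

| Perturbation | Optimal value divided by $N$, as $N\to\infty$ |
|---|---|
| Block circulant, unrestricted | tends to $J_{\rm BC}$, with $0<J_{\rm BC}\le\min(1,\sigma^2)$ |
| Toeplitz or circulant, $\beta=0$ | tends to $\sigma^2$ |
| Toeplitz, $0<\beta<1/2$ | limit points lie in $(0,(1-2\beta)\sigma^2]$ |
| Toeplitz, $\beta\ge1/2$ | tends to $0$ |

For narrow bands, the BC value of [1] can therefore underestimate the Toeplitz value by an arbitrarily large factor. For full bands it overestimates it by a factor of order at least $N$.

Two cases remain open. For $0<\beta<1/(2n)$ and a fixed scale of $b$, we have determined the order of the Toeplitz value but not its limit. Also, our data matrix has a fixed symbol. Since $\sqrt{t_{N,L}}$ is a distance, the limits per block persist if the data matrix is changed within the admissible structure by $o(\sqrt N)$ in Frobenius norm. Larger noise in the data matrix is not covered.
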